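\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\qq}{\mathcal{Q}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
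\newcommand{\MM}{\mathsf{M}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\ww}{\mathsf{w}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\env}[2]{{}^{#2}\!#1}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\card}{card}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Sparsification of Integral Proximal Mixtures:\\
An $n\log\log n$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximity operator of an integral proximal mixture of convex
functions $(g_\omega)$ and linear operators $(L_\omega)$ is an
integral of individual proximity operators. We ask how many of these
terms are needed to approximate it. In a Euclidean space of dimension
$n$, and under the normalization
$\int L_\omega^*L_\omega\,d\mu\preccurlyeq\Id$, we prove that a
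reweighted mixture of $O(n\eps^{-2}\log(\eps^{-1}\log n))$ of the
original terms reproduces the proximity operator on a prescribed
ball. The error is at most $\eps$ times the sum of the radius and the
norm of the value at the center. No smoothness, growth, or rank
condition is imposed, and a parallel result holds for comixtures. For
every sufficiently small fixed $\eps$, the order $n\log\log n$ is
optimal as $n\to+\infty$, even for functions of one variable. Thus
the linear size of the Batson--Spielman--Srivastava theorem, which
corresponds to quadratic functions, fails for general convex
functions by exactly an iterated logarithm.
\end{abstract}

\noindent\textbf{MSC classification.} 47H09, 49J53, 11K38, 60E15,
65D32.

\section{Introduction}
\label{sec:1}

In this paper, $\HH$ is a Euclidean space of dimension $n\geq 1$ and
$\qq=\|\cdot\|^2/2$. Given a real Hilbert space $\GG$, we write
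$\Gamma_0(\GG)$ for its proper lower semicontinuous convex functions.
The conjugate of $g\in\Gamma_0(\GG)$ is $g^*$. For $\gamma>0$, the
minimum value of $g+\qq(x-\cdot)/\gamma$ is the Moreau envelope
$\env{g}{\gamma}(x)$, and it is attained at $\prox_{\gamma g}x$. Our
data are the following.

\begin{assumption}
\label{a:1}
$(\Omega,\mathcal{F},\mu)$ is a $\sigma$-finite measure space and
$\gamma>0$. For every $\omega\in\Omega$, $\GG_\omega$ is a real
Hilbert space, $L_\omega\colon\HH\to\GG_\omega$ is linear, and
$g_\omega\in\Gamma_0(\GG_\omega)$. The mappings
$\omega\mapsto L_\omega^*L_\omega$ and
$\omega\mapsto\env{g_\omega}{\gamma}(L_\omega x)$, for $x\in\HH$, are
integrable, and
\begin{equation}
\label{e:norm}
\int_\Omega L_\omega^*L_\omega\,\mu(d\omega)\preccurlyeq\Id.
\end{equation}
\end{assumption}

The next constructs were introduced in \cite{Com23} for finite
families, extended to arbitrary families in \cite{Bui24}, and studied
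in parametrized form in \cite{CC24}.

\begin{definition}
The \emph{integral proximal mixture} and the \emph{integral proximal
comixture} of these data are, respectively,
\begin{equation*}
\MM_\mu=\bigg(\int_\Omega\env{(g_\omega^*)}{1/\gamma}\circ
L_\omega\,d\mu\bigg)^{*}-\frac{\qq}{\gamma}
\quad\text{and}\quad
\CC_\mu=\bigg(\bigg(\int_\Omega\env{g_\omega}{\gamma}\circ
L_\omega\,d\mu\bigg)^{*}-\gamma\qq\bigg)^{*}.
\end{equation*}
A \emph{selection of size $p$} is a measure
$\nu=\sum_{k=1}^p\alpha_k\delta_{\omega_k}$ with $\omega_k\in\Omega$
and $\alpha_k>0$. It is \emph{admissible} if it satisfies
\eqref{e:norm}.
\end{definition}

The normalization used in \cite{CC24} is
$\int\|L_\omega\|^2d\mu\leq 1$. Condition \eqref{e:norm} is weaker
and accommodates Parseval frames; see also Remark~\ref{r:inv}. The
appeal of mixtures and comixtures in applications \cite{CC24b} rests
on formulas such as
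\begin{equation}
\label{e:prox}
\prox_{\gamma\MM_\mu}x=\int_\Omega L_\omega^*
\big(\prox_{\gamma g_\omega}(L_\omega x)\big)\,\mu(d\omega).
\end{equation}
This formula costs one proximal evaluation per term. It is therefore
of direct use only when there are few terms, and one is led to ask for
the smallest admissible selection $\nu$ such that
$\prox_{\gamma\MM_\nu}$ is close to $\prox_{\gamma\MM_\mu}$.

When every $g_\omega$ equals $\qq$, this is the problem of spectral
sparsification. Independent sampling needs about $n\log n$ terms
\cite{Rud99}, as one sees by letting the $L_\omega$ be the coordinate
functionals. Batson, Spielman, and Srivastava \cite{BSS12} showed that
$O(n/\eps^2)$ well chosen terms give accuracy $\eps$; see \cite{CHS16}
for operators of arbitrary rank and \cite{RR20} for a proof by partial
colorings. Nonlinear counterparts have been developed for the
\emph{values} of sums of norms and of losses with controlled growth,
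with $n(\log n)^{O(1)}$ terms \cite{JLLS23,JLLS24,Lee23}, and
recently with a size linear in $n$ for $\ell_1$ sums \cite{RR26}. In
\eqref{e:prox} one must approximate an operator, and nothing is known
about the nonlinearities except that they are proximity operators. We
are not aware of an earlier bound below $n\log n$ in this generality.

We determine the order of growth in $n$. Fix $0<r\leq R$ and
$\eps\in\left]0,1\right]$, and set
\begin{equation}
\label{e:Lambda}
\Lambda=\log(enR/r).
\end{equation}
To simplify the statement, suppose here that
$\prox_{\gamma\MM_\mu}0=0$. Under Assumption~\ref{a:1},
Theorem~\ref{t:main} provides an admissible selection $\nu$ of size at
most $Cn\eps^{-2}\log(e\Lambda/\eps)$, with $C$ universal, such that
\begin{equation}
\label{e:goal}
\big\|\prox_{\gamma\MM_\nu}x-\prox_{\gamma\MM_\mu}x\big\|
\leq\eps\max\{r,\|x\|\}\quad\text{whenever}\quad\|x\|\leq R.
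\end{equation}
Theorem~\ref{t:lower} shows that this size is optimal, up to a
universal factor, when $\Lambda^{-1/16}\leq\eps\leq 2^{-8}$. In
particular, for $r=R$ and a fixed $\eps\leq 2^{-8}$, the worst-case
number of terms grows like $n\log\log n$. The same holds for
comixtures. These are existence results, and we do not give an
efficient algorithm for finding $\nu$.

The factor $\log n$ incurred by random choices comes from test vectors
that are seen by only a few terms. Two ideas allow us to avoid it.
First, a concavity argument shows that it is enough to test against
\emph{random} vectors whose energy is, on average, spread over all the
terms. Second, many independent copies of such a vector can be added
with few collisions. Their sum is seen by a sizable fraction of the
terms, and the nonlinearities act almost additively on it.

Section~\ref{sec:2} collects background material.
Section~\ref{sec:3} turns these ideas into a nonlinear partial
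coloring theorem. The upper and lower bounds for mixtures are proved
in Section~\ref{sec:4}.

\section{Notation and background}
\label{sec:2}

The letter $C$ stands for a positive universal constant which may
change at each occurrence, and $B(x;\rho)$ is a closed ball. The
random vector $\sigma=(\sigma_i)_{1\leq i\leq m}$ is uniform on
$\{-1,1\}^m$. We set $Q=[-1,1]^m$ and, for a nonempty compact set
$D\subset\RR^m$, $\ww(D)=\EE\max_{s\in D}\scal{\sigma}{s}$. The
Shannon entropy of a finitely valued random variable $z$, in natural
units, is $H(z)$.

Given nonexpansive operators $P_\omega\colon\GG_\omega\to\GG_\omega$,
we write, whenever the integrals exist,
\begin{equation}
\label{e:AT}
A_\mu=\int_\Omega L_\omega^*L_\omega\,d\mu
\quad\text{and}\quad
T_\mu\colon x\mapsto\int_\Omega L_\omega^*P_\omega(L_\omega x)\,d\mu.
\end{equation}
Under \eqref{e:norm}, $T_\mu$ is nonexpansive, because
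\begin{equation}
\label{e:ne}
\scal{T_\mu x-T_\mu x'}{y}\leq\int_\Omega\|L_\omega(x-x')\|\,
\|L_\omega y\|\,d\mu\leq\|x-x'\|\,\|y\|.
\end{equation}
The next formulas are those of \cite[Theorem~4.7]{CC24}. We check that
\eqref{e:norm} suffices for them.

\begin{lemma}
\label{l:prox}
Under Assumption~\ref{a:1}, set $P_\omega=\prox_{\gamma g_\omega}$.
Then $T_\mu$ is well defined, $\MM_\mu$ and $\CC_\mu$ lie in
$\Gamma_0(\HH)$, $\prox_{\gamma\MM_\mu}=T_\mu$, and
$\prox_{\gamma\CC_\mu}=\Id-A_\mu+T_\mu$.
\end{lemma}
\begin{proof}
The convex functions $f_\omega=\env{g_\omega}{\gamma}\circ L_\omega$
and $h_\omega=\env{(g_\omega^*)}{1/\gamma}\circ L_\omega$ satisfy
$f_\omega+h_\omega(\cdot/\gamma)=\qq\circ L_\omega/\gamma$ and
$\gamma\nabla f_\omega=L_\omega^*(\Id-P_\omega)L_\omega$
\cite[Proposition~12.30 and Theorem~14.3]{BC17}. Let $f$ and $h$ be
their integrals. Difference quotients of convex functions are
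monotone, so we may differentiate under the integral sign. This gives
$\gamma\nabla f=A_\mu-T_\mu$ and $(\nabla h)(\cdot/\gamma)=T_\mu$.
Both operators are nonexpansive by \eqref{e:ne}, applied to
$\Id-P_\omega$ and to $P_\omega$. Hence $h^*-\qq/\gamma$ and
$f^*-\gamma\qq$ lie in $\Gamma_0(\HH)$ \cite[Theorem~18.15]{BC17}. The
formulas follow from $(\MM_\mu+\qq/\gamma)^*=h$ and
$\env{\CC_\mu}{\gamma}=f$.
\end{proof}

\begin{lemma}[{Richter--Tchakaloff \cite[Theorem~1.24]{Sch17}}]
\label{l:richter}
If $\Theta\colon\Omega\to\RR^d$ is $\mu$-integrable, there is a
selection $\nu$ such that $\int\Theta\,d\nu=\int\Theta\,d\mu$.
\end{lemma}

\begin{lemma}[{Sudakov--Fernique \cite[Theorem~2.2.3]{AT07}}]
\label{l:sf}
Let $(X_x)$ and $(Y_x)$ be Gaussian processes with continuous paths,
indexed by a Euclidean space. Suppose that $\EE X_x=\EE Y_x$ and
$\EE(X_x-X_{x'})^2\leq\EE(Y_x-Y_{x'})^2$ for all $x$ and $x'$. Then
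$\EE\sup_xX_x\leq\EE\sup_xY_x$.
\end{lemma}

We use the bounded differences inequality and two of its standard
consequences.

\begin{lemma}[{\cite[Sections~2.5 and~6.1]{BLM13}}]
\label{l:bd}
Say that a function of $\sigma$ has differences $(c_i)$ if flipping
$\sigma_i$ changes it by at most $c_i$.
\begin{enumerate}
\item
\label{l:bdi}
If $Z$ has differences $(c_i)$ and $\lambda\in\RR$, then
$\EE e^{\lambda(Z-\EE Z)}\leq\exp(\lambda^2\sum_ic_i^2/8)$.
\item
\label{l:bdii}
If $Z_1,\ldots,Z_M$ have differences $(2,\ldots,2)$, then
$\EE\max_j(Z_j-\EE Z_j)\leq\sqrt{2m\log M}$.
\item
\label{l:bdiii}
The expected Hamming distance from $\sigma$ to a nonempty set
$E\subset\{-1,1\}^m$ is at most
$\sqrt{(m/2)\log(1/\PP(\sigma\in E))}$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{l:ent}
Let $s>0$ and let $X$ be a finitely valued random vector in $\NN^d$
such that $\EE\|X\|_1\leq s$. Then $H(X)\leq s(1+\log(1+d/s))$. The
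same bound holds for $\log\card\{x\in\NN^d\mid\|x\|_1\leq s\}$.
\end{lemma}
\begin{proof}
Let $e^\lambda=1+d/s$. Gibbs' inequality, applied with the probability
mass function $x\mapsto(1-e^{-\lambda})^de^{-\lambda\|x\|_1}$, gives
$H(X)\leq\lambda s+d\log(1+s/d)\leq\lambda s+s$. For the last claim,
let $X$ be uniform.
\end{proof}

The last lemma of this section is a variant of the partial coloring
theorems of Eldan and Singh \cite{ES18} and Rothvoss \cite{Rot17}, and
its proof follows their pattern.

\begin{lemma}
\label{l:pc}
There is a universal constant $c_0\in\left]0,1/4\right[$ with the
following property. Let $K\subset\RR^m$ be a nonempty closed convex
symmetric set such that $\ww(K\cap Q)\geq m/2$, and let $V$ be a
subspace of codimension at most $c_0m$. Then some point of
$(20K)\cap Q\cap V$ has at least $c_0m$ coordinates equal to $-1$.
\end{lemma}
\begin{proof}
Set $D=K\cap Q$. Let $J$ range over the subsets of $\{1,\ldots,m\}$
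with at most $2c_0m$ elements; there are at most
$(e/(2c_0))^{2c_0m}$ of them. Set
$V_J=\{s\in V\mid s_i=0\text{ for }i\in J\}$, and let $\Pi$ be the
projector onto $V_J^\bot$, which has dimension at most $3c_0m$. By the
usual volumetric estimate, there is a set $X\subset D$ with
$\card X\leq 5^{3c_0m}$ and $\Pi D\subset\Pi X+\frac12\Pi D$. Hence
$D\subset X+\frac12D+\frac52(D\cap V_J)$, and
Lemma~\ref{l:bd}\ref{l:bdii} gives
$\frac52\ww(D\cap V_J)\geq m/4-m\sqrt{6c_0\log 5}$. A second use of
Lemma~\ref{l:bd}\ref{l:bdii} yields, for $c_0$ small enough,
\begin{equation*}
\EE\min_J\max_{s\in D\cap V_J}\scal{\sigma}{s}\geq
\frac{m}{10}-\frac{2m}{5}\sqrt{6c_0\log 5}
-m\sqrt{4c_0\log\frac{e}{2c_0}}>\frac{m}{20}.
\end{equation*}
Fix a value of $\sigma$ for which this minimum exceeds $m/20$. Let $s$
maximize $\scal{\sigma}{\cdot}$ over $(20K)\cap Q\cap V$, and set
$J=\{i\mid|s_i|=1\}$. The constraints indexed outside $J$ are
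inactive, so $s$ remains a maximizer when they are dropped. The
enlarged feasible set contains $20(D\cap V_J)$. Since
$\scal{\sigma}{s}\leq m$, it follows that $\card J>2c_0m$. Thus $s$ or
$-s$ is the desired point.
\end{proof}

\section{A nonlinear partial coloring theorem}
\label{sec:3}

\subsection{Setting and greedy approximations}

The following assumption is in force in all of Section~\ref{sec:3}.
Apart from auxiliary Gaussian variables, all random objects are defined
on finite probability spaces.

\begin{assumption}
\label{a:2}
$\KK$ is a Euclidean space with $1\leq\dim\KK\leq m$,
$\delta\in\left]0,1\right]$, $\rho\geq 1$, and $N$ is a power of $2$
such that $N\geq\max\{16,1/\delta,\log(2m\rho)\}$. The operators
$B_1,\ldots,B_m$ on $\KK$ are self-adjoint and positive semidefinite,
with $\sum_iB_i\preccurlyeq\Id$ and $\tr B_i\leq\delta$. We set
$|w|_i=\scal{w}{B_iw}^{1/2}$. The functions
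$\varphi_i\colon\KK\to\RR$ satisfy $\varphi_i(0)=0$ and
\begin{equation}
\label{e:lip}
(\forall w,w'\in\KK)\quad
|\varphi_i(w)-\varphi_i(w')|\leq\big(|w|_i+|w'|_i\big)\,|w-w'|_i.
\end{equation}
\end{assumption}

Note that $|\varphi_i(w)|\leq|w|_i^2$ and $\sum_i|w|_i^2\leq\|w\|^2$.
For $k\in\mathbb{Z}$, set $a_k=\rho N^{-k}$. We first decompose
vectors by a fixed-step version of matching pursuit \cite{MZ93}.

\begin{lemma}
\label{l:greedy}
There are mappings $\pi_k\colon B(0;\rho)\to\KK$ and
$e_k\colon B(0;\rho)\to\left[0,+\infty\right[$, indexed by
$k\in\mathbb{Z}$ and identically zero for $k\leq 0$, with the
following properties.
\begin{enumerate}
\item
\label{l:gi}
$\sum_ke_k(w)\leq\|w\|^2$.
\item
\label{l:gii}
$|w-\pi_kw|_i\leq a_k$ for every $i$ and every $k\geq 1$.
\item
\label{l:giii}
$\|\pi_lw-\pi_kw\|^2\leq 3\sum_{k<j\leq l}e_j(w)$ for $k<l$. In
particular, $\|\pi_lw\|^2\leq 3\|w\|^2$.
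\item
\label{l:giv}
If $w$ is a random vector in $B(0;\rho)$ with $\EE\|w\|^2\leq 1$ and
$k\leq N$, then $H(\pi_kw)\leq 3Na_k^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal{D}$ be a symmetric set of at most $2m^2$ unit vectors
which contains an orthonormal eigenbasis of each $B_i$, and fix an
ordering of it. Set $r_k=w$ for $k\leq 0$. For $k\geq 1$, start from
$r_{k-1}$ and, as long as the current vector $r$ satisfies
$\scal{u}{r}>a_k$ for some $u\in\mathcal{D}$, subtract $a_ku$ for the
first such $u$. Each subtraction lowers $\|r\|^2$ by at least $a_k^2$.
The process thus stops after $n_k$ steps at a vector $r_k$ such that
$\max_{u\in\mathcal{D}}|\scal{u}{r_k}|\leq a_k$. Set $\pi_kw=w-r_k$
and $e_k(w)=\|r_{k-1}\|^2-\|r_k\|^2\geq n_ka_k^2$.

\ref{l:gi}: The sum telescopes.

\ref{l:gii}: In an eigenbasis of $B_i$, we see that
$|r_k|_i^2\leq a_k^2\tr B_i\leq a_k^2$.

\ref{l:giii}: We may assume that $k\geq 0$. We have
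$|\scal{r_l}{r_k-r_l}|\leq\sum_{k<j\leq l}n_ja_ja_l
\leq\sum_{k<j\leq l}e_j(w)$. Now use
$\|r_k-r_l\|^2=\|r_k\|^2-\|r_l\|^2-2\scal{r_l}{r_k-r_l}$.

\ref{l:giv}: We may assume that $k\geq 1$. The vector $\pi_kw$ is
determined by the number of times each $u\in\mathcal{D}$ is used at
each level $j\leq k$. There are at most $2m^2N$ such numbers, and
their sum is at most $\|w\|^2a_k^{-2}$. Moreover,
$1+\log(1+2m^2Na_k^2)\leq 1+\log N+2\log(2m\rho)\leq 3N$. We conclude
with Lemma~\ref{l:ent}.
\end{proof}

The energy that $w\in B(0;\rho)$ places on the $i$th term will be
measured by
\begin{equation}
\label{e:q}
q_i(w)=\frac{1}{3N}\sum_{k=1}^N|\pi_{k+3}w|_i^2,
\quad\text{so that}\quad\sum_{i=1}^mq_i(w)\leq\|w\|^2.
\end{equation}

\subsection{Estimates at a single scale}

For $t>0$, let $\BB_i(t)$ be the class of functions
$\psi\colon\KK\to\RR$ such that, for all $w$ and $w'$,
\begin{equation}
\label{e:class}
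|\psi(w)|\leq 16t^2,\qquad
|\psi(w)-\psi(w')|\leq 24t\,|w-w'|_i,\qquad
|w|_i\leq t/8\;\Rightarrow\;\psi(w)=0.
\end{equation}
These functions are almost additive on sums of independent vectors
which are rarely large.

\begin{lemma}
\label{l:super}
Let $\psi\in\BB_i(t)$, let $\ell\geq 1$ be a power of $2$, and let
$v^1,\ldots,v^\ell$ be independent copies of a random vector $v$ such
that $(\EE|v|_i^2)^{1/2}\leq b$. Set
$\xi=\sum_{j=1}^\ell v^j-(\ell-1)\EE v$. Then
\begin{equation*}
\big|\ell^{-1}\EE\psi(\xi)-\EE\psi(v)\big|\leq C\sqrt{\ell-1}\;b^3/t.
\end{equation*}
\end{lemma}
\begin{proof}
We may assume that $\ell\geq 2$. Suppose that $|y|_i\leq|x|_i$. Then
$|\psi(x+y)-\psi(x)-\psi(y)|$ is at most $48t|y|_i$, and it vanishes
if $|x|_i\leq t/16$. Hence, for all $x$ and $y$,
\begin{equation}
\label{e:add}
|\psi(x+y)-\psi(x)-\psi(y)|\leq
C\big(|x|_i^2|y|_i+|x|_i|y|_i^2\big)/t.
\end{equation}
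Set $\bar v=\EE v$ and $s_j=\sum_{l=1}^j(v^l-\bar v)$. Both
$\EE|s_j|_i^2$ and $\EE|s_j+\bar v|_i^2$ are at most $jb^2$. Since
$s_{2j}$ is a sum of two independent copies of $s_j$, \eqref{e:add}
gives
\begin{equation*}
\big|(2j)^{-1}\EE\psi(s_{2j})-j^{-1}\EE\psi(s_j)\big|
\leq C\sqrt{j}\,b^3/t.
\end{equation*}
Summing over $j=1,2,4,\ldots,\ell/2$, we get
$|\ell^{-1}\EE\psi(s_\ell)-\EE\psi(s_1)|\leq C\sqrt{\ell}\,b^3/t$.
On the other hand, $|\bar v|_i\leq b$ and therefore
\begin{equation*}
\EE|\psi(s_j+\bar v)-\psi(s_j)|\leq 24tb\,
\big(\PP(|s_j+\bar v|_i>t/8)+\PP(|s_j|_i>t/8)\big)\leq Cjb^3/t.
\end{equation*}
It remains to note that $v^1=s_1+\bar v$ and $\xi=s_\ell+\bar v$.
\end{proof}

Next, the residual of an optimal entropy-constrained quantizer
\cite{CLG89} is subgaussian.

\begin{lemma}
\label{l:quant}
Let $\xi$ be a random vector in $\KK$ and, for $\theta>0$, set
\begin{equation}
\label{e:F}
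F(\theta)=\inf_z\big(\EE\|\xi-z\|^2+\theta^2H(z)\big),
\end{equation}
where $z$ ranges over the random vectors in $\KK$ defined on the same
probability space. The infimum is attained, and each minimizer $z$
satisfies:
\begin{enumerate}
\item
\label{l:qi}
$\theta^2H(z)\leq\frac43\big(F(\theta)-F(\theta/2)\big)$.
\item
\label{l:qii}
$\PP(|\xi-z|_i>s)\leq 7\exp(-s^2/(2\delta\theta^2))$ for every $i$ and
every $s>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replacing $z$ by $\EE(\xi\mid z)$ increases neither term in
\eqref{e:F}. As a finite space has finitely many partitions, the
infimum is attained.

\ref{l:qi}: Use $z$ as a competitor in the definition of
$F(\theta/2)$.

\ref{l:qii}: Let $u$ be a unit vector and $s>0$. Suppose that the
event $E=\{\scal{u}{\xi-z}>s\}$ has probability $p>0$. Passing from
$z$ to $z+s1_Eu$ lowers the mean square error by at least $s^2p$, and
it raises the entropy by at most $H(1_E)\leq p\log(e/p)$. By
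minimality, $p\leq e^{1-s^2/\theta^2}$. Applying this to $\pm u$, we
obtain
\begin{equation*}
\EE\exp\big(\scal{u}{\xi-z}^2/(2\theta^2)\big)\leq
1+\int_0^{+\infty}2e^{1-2y}e^y\,dy<7.
\end{equation*}
Since $\tr B_i\leq\delta$, the quantity $|\xi-z|_i^2/\delta$ is a
convex combination of $0$ and of the $\scal{u}{\xi-z}^2$, where $u$
runs through an eigenbasis of $B_i$. By convexity,
$\EE\exp(|\xi-z|_i^2/(2\delta\theta^2))\leq 7$, and Markov's
inequality applies.
\end{proof}

The third estimate combines the vector contraction principle (see
\cite{Mau16}) with the information-theoretic bound on selection bias
of \cite{RZ20}.

\begin{lemma}
\label{l:info}
Let $\psi_i\in\BB_i(t)$ for $1\leq i\leq m$, let $\xi$ and $z$ be
random vectors in $\KK$ coupled with $\sigma$ in an arbitrary way, and
let $S=S(z)\subset\{1,\ldots,m\}$ be determined by $z$. Then, for
every $\kappa>0$,
\begin{equation*}
\EE\sum_{i\in S}\sigma_i\psi_i(\xi)\leq 355\,\kappa t^2\,\EE\card S
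+\frac{1}{\kappa}\Big(\delta\,\EE\|\xi-z\|^2+t^2H(z)\Big).
\end{equation*}
\end{lemma}
\begin{proof}
For each value $y$ of $z$, define a function of $\sigma$ by
\begin{equation*}
Z_y=\sup_{x\in\KK}\bigg(\sum_{i\in S(y)}\sigma_i\psi_i(x)
-\frac{\delta}{\kappa}\|x-y\|^2\bigg).
\end{equation*}
By Jensen's inequality, $\EE Z_y$ does not decrease if the $\sigma_i$
are replaced by independent centered Gaussian variables of variance
$\pi/2$. Let $G$ be a centered Gaussian vector with covariance
$\sum_{i\in S(y)}B_i$. Then \eqref{e:class} and Lemma~\ref{l:sf} give
\begin{equation*}
\EE Z_y\leq\EE\sup_{x\in\KK}\Big(24t\sqrt{\pi/2}\,\scal{G}{x-y}
-\frac{\delta}{\kappa}\|x-y\|^2\Big)
=\frac{72\pi\kappa t^2}{\delta}\EE\|G\|^2
\leq 72\pi\kappa t^2\card S(y).
\end{equation*}
Flipping $\sigma_i$ changes $Z_y$ by at most $32t^2$ if $i\in S(y)$,
and not at all otherwise. Set
$Y_y=\kappa t^{-2}Z_y-355\kappa^2\card S(y)$. Since $72\pi+128<355$,
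Lemma~\ref{l:bd}\ref{l:bdi} yields $\EE e^{Y_y}\leq 1$. Writing
$p(y)=\PP(z=y)$, we deduce that
\begin{equation*}
\EE Y_z-H(z)=\EE\log\big(p(z)e^{Y_z}\big)
\leq\log\sum_yp(y)\,\EE e^{Y_y}\leq 0.
\end{equation*}
Finally,
$\sum_{i\in S}\sigma_i\psi_i(\xi)\leq
Z_z+(\delta/\kappa)\|\xi-z\|^2$.
\end{proof}

\subsection{Spread random vectors}

Here is the central estimate. The vector $w$ may depend on the signs
in any way, provided that its energy is spread out for each value of
$\sigma$.

\begin{proposition}
\label{p:spread}
Let $I\subset\{1,\ldots,m\}$, and let $w$ be a random vector in
$B(0;\rho)$, coupled with $\sigma$, such that
\begin{equation}
\label{e:spread}
\EE\|w\|^2\leq 1\quad\text{and}\quad
(\forall i\in I)\;\;\EE\big(q_i(w)\mid\sigma\big)\leq 1/m.
\end{equation}
Then
$\EE\sum_{i\in I}\sigma_i\varphi_i(w)\leq C\sqrt{\delta\log N}$.
\end{proposition}
\begin{proof}
Set $\kappa=\sqrt{\delta\log N}$. Note that $1/N\leq\delta\leq\kappa$.

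\emph{Step 1: scales.}
Set $\chi(s)=\min\{1,\max\{0,s-1\}\}$ and, for $t>0$,
\begin{equation*}
\psi_{i,t}(x)=\varphi_i(x)\big(\chi(|x|_i/t)-\chi(|x|_i/(2t))\big)
\quad\text{and}\quad
\eta_{i,t}(x)=t^2\chi(8|x|_i/t).
\end{equation*}
The cutoff in $\psi_{i,t}$ takes values in $[0,1]$, is
$1/t$-Lipschitzian for $|\cdot|_i$, and vanishes unless
$t<|x|_i<4t$. Together with \eqref{e:lip}, this shows that
$\psi_{i,t}\in\BB_i(t)$. Clearly $\eta_{i,t}\in\BB_i(t)$ as well. For
$1\leq k\leq N$, define the \emph{window}
$\TT_k=\{a_k,2a_k,4a_k,\ldots,Na_k/2\}$. The union $\TT$ of the
windows consists of the numbers $\rho/2,\rho/4,\ldots,a_N$, and
$\card\TT\leq N^2$. Since $|w|_i\leq\rho$, the cutoffs telescope to
$\chi(|w|_i/a_N)$. Moreover, $ma_N^2\leq(e/N)^{2N}\leq 1/N$. Therefore
\begin{equation}
\label{e:s1}
\sum_{i=1}^m\Big|\varphi_i(w)-\sum_{t\in\TT}\psi_{i,t}(w)\Big|
\leq 4ma_N^2\leq\frac4N
\quad\text{and}\quad
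\sum_{i=1}^m\sum_{t\in\TT}\eta_{i,t}(w)\leq 86\|w\|^2.
\end{equation}
The second bound holds because $\eta_{i,t}\leq t^2$ and
$\eta_{i,t}(w)=0$ unless $t<8|w|_i$.

\emph{Step 2: superposition.}
In Steps 2--4, $k\in\{1,\ldots,N\}$ is fixed. Let $\ell\geq 1$ be the
smallest power of $2$ such that $\ell\geq ma_k^2N^{-9}$. Then
\begin{equation}
\label{e:ell}
\ell-1\leq 2ma_k^2N^{-9}\quad\text{and}\quad
(\forall t\in\TT_k)\;\;mt^2/\ell\leq N^{11}.
\end{equation}
We work on a finite space carrying $\sigma$ and vectors
$w^1,\ldots,w^{(N+1)\ell}$ which, given $\sigma$, are independent and
have the conditional law of $w$. Set
\begin{equation*}
v=\pi_{k+3}w\quad\text{and}\quad
\xi=\sum_{j=1}^\ell\pi_{k+3}w^j-(\ell-1)\EE(v\mid\sigma).
\end{equation*}
We claim that, for $t\in\TT_k$ and any functions $\psi_i\in\BB_i(t)$,
\begin{equation}
\label{e:s2}
\sum_{i\in I}\EE\Big|\EE\big(\psi_i(w)\mid\sigma\big)
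-\ell^{-1}\EE\big(\psi_i(\xi)\mid\sigma\big)\Big|\leq CN^{-3}.
\end{equation}
Indeed, Lemma~\ref{l:greedy}\ref{l:gii} gives
$|w-v|_i\leq tN^{-3}\leq t/16$. Thus $|\psi_i(w)-\psi_i(v)|$ is at
most $24t^2N^{-3}$, and it vanishes if $|w|_i\leq t/16$. It is
therefore at most $CN^{-3}|w|_i^2$, so replacing $w$ by $v$ in
\eqref{e:s2} costs at most $CN^{-3}$. Next, \eqref{e:q} and
\eqref{e:spread} give $\EE(|v|_i^2\mid\sigma)\leq b^2$ for $i\in I$,
where $b=\sqrt{3N/m}$. By \eqref{e:ell},
$\sqrt{\ell-1}\,b\leq\sqrt6\,tN^{-4}$. Lemma~\ref{l:super}, applied
conditionally on $\sigma$, bounds the remaining sum by
$Cmb^2N^{-4}\leq CN^{-3}$. This proves \eqref{e:s2}.

\emph{Step 3: compression of $\xi$.}
Let $F$ be associated with $\xi$ by \eqref{e:F}, and set
\begin{equation}
\label{e:fk}
f_k=\frac9N+3\sum_{j=k-2}^{k+3}\EE e_j(w),
\quad\text{so that}\quad\sum_{k=1}^Nf_k\leq 27
\end{equation}
by Lemma~\ref{l:greedy}\ref{l:gi}. We claim that
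\begin{equation}
\label{e:s3}
F(\theta)\leq\ell f_k\quad\text{whenever}\quad
\theta^2\leq N^3a_k^2.
\end{equation}
To see this, use the competitor
\begin{equation*}
z=\sum_{j=1}^\ell\pi_{k-3}w^j-(\ell-1)\hat u,\quad\text{where}\quad
\hat u=\frac{1}{N\ell}\sum_{j=\ell+1}^{(N+1)\ell}\pi_{k-3}w^j.
\end{equation*}
With $y^j=\pi_{k+3}w^j-\pi_{k-3}w^j$, we have
\begin{equation*}
\xi-z=\bigg(\sum_{j=1}^\ell y^j-(\ell-1)\EE(y^1\mid\sigma)\bigg)
+(\ell-1)\big(\hat u-\EE(\hat u\mid\sigma)\big).
\end{equation*}
Given $\sigma$, the two summands are independent and the second one is
centered. Hence Lemma~\ref{l:greedy}\ref{l:giii} gives
\begin{equation*}
\EE\|\xi-z\|^2\leq\ell\,\EE\|y^1\|^2+\frac{3\ell}{N}
\leq\ell\Big(f_k-\frac6N\Big).
\end{equation*}
Subadditivity of entropy and Lemma~\ref{l:greedy}\ref{l:giv} give
$H(z)\leq 2N\ell\cdot 3Na_{k-3}^{-2}=6\ell N^{-4}a_k^{-2}$. Thus
$\theta^2H(z)\leq 6\ell/N$, which proves \eqref{e:s3}.

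For $t\in\TT_k$, set $\theta_t=t/(\sqrt{448}\,\kappa)$ and let $z_t$
be a minimizer in the definition of $F(\theta_t)$. Since
$\theta_t^2\leq t^2/\delta\leq N^3a_k^2$, \eqref{e:s3} applies. It
yields $\EE\|\xi-z_t\|^2\leq\ell f_k$ and, upon telescoping
Lemma~\ref{l:quant}\ref{l:qi},
$\sum_{t\in\TT_k}\theta_t^2H(z_t)\leq\frac43\ell f_k$. As
$\card\TT_k=\log_2N$, we obtain
\begin{equation}
\label{e:s3b}
\frac1\ell\sum_{t\in\TT_k}\Big(\delta\,\EE\|\xi-z_t\|^2+t^2H(z_t)\Big)
\leq C\kappa^2f_k.
\end{equation}

\emph{Step 4: the bound in one window.}
For $t\in\TT_k$, set $S_t=\{i\in I\mid|z_t|_i\geq t/2\}$ and let
$E_{i,t}$ be the event $\{|\xi-z_t|_i>t/4\}$.
Lemma~\ref{l:quant}\ref{l:qii} gives $\PP(E_{i,t})\leq 7N^{-14}$.
Hence, by \eqref{e:ell},
\begin{equation*}
\frac{t^2}{\ell}\sum_{i\in I}\PP(E_{i,t})\leq 7N^{-3}.
\end{equation*}
Let $i\in I$. Outside $E_{i,t}$, we have $\psi_{i,t}(\xi)=0$ if
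$i\notin S_t$, and $\eta_{i,t}(\xi)=t^2$ if $i\in S_t$. Applying
\eqref{e:s2} to $\psi_{i,t}$ and then to $\eta_{i,t}$, we find
\begin{align*}
\EE\sum_{i\in I}\sigma_i\psi_{i,t}(w)
&\leq\frac1\ell\,\EE\sum_{i\in S_t}\sigma_i\psi_{i,t}(\xi)+CN^{-3},\\
\frac{t^2}{\ell}\,\EE\card S_t
&\leq\EE\sum_{i\in I}\eta_{i,t}(w)+CN^{-3}.
\end{align*}
Lemma~\ref{l:info} and \eqref{e:s3b} now give
\begin{equation}
\label{e:s4}
\sum_{t\in\TT_k}\EE\sum_{i\in I}\sigma_i\psi_{i,t}(w)\leq
C\kappa\bigg(f_k+N^{-2}+\sum_{t\in\TT_k}\EE\sum_{i\in I}
\eta_{i,t}(w)\bigg)+CN^{-2}.
\end{equation}

\emph{Step 5: conclusion.}
Sum \eqref{e:s4} over $k$, and use \eqref{e:s1} and \eqref{e:fk}. This
yields
$\EE\sum_{i\in I}\sigma_i\varphi_i(w)\leq C\kappa+C/N\leq C\kappa$.
\end{proof}

\subsection{From spread vectors to all vectors}

We now remove condition \eqref{e:spread}, at the price of replacing
random signs by a partial coloring.

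\begin{theorem}
\label{t:color}
Under Assumption~\ref{a:2}, suppose that $m\geq 400$ and let $V$ be a
subspace of $\RR^m$ of codimension at most $c_0m$. Then there exists
$s\in V\cap[-1,1]^m$, with at least $c_0m$ coordinates equal to $-1$,
such that
\begin{equation}
\label{e:color}
\big(\forall w\in B(0;\rho)\big)\quad
\bigg|\sum_{i=1}^ms_i\varphi_i(w)\bigg|\leq
C\sqrt{\delta\log N}\,\max\{1,\|w\|^2\}.
\end{equation}
\end{theorem}
\begin{proof}
The candidates $s$ form a compact set. It is thus enough to obtain
\eqref{e:color} on an arbitrary nonempty finite set
$W\subset B(0;\rho)$. Let $\Delta$ be the upper bound in
Proposition~\ref{p:spread} and set $q_0(w)=\max\{1,\|w\|^2\}$. For
$\beta=(\beta_0,\ldots,\beta_m)\in\left[0,+\infty\right[^{m+1}$, set
$[\beta]=\beta_0+m^{-1}\sum_{i=1}^m\beta_i$,
\begin{equation*}
K(\beta)=\bigg\{s\in\RR^m\;\bigg|\;
\bigg|\sum_{i=1}^ms_i\varphi_i\bigg|\leq\sum_{i=0}^m\beta_iq_i
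\text{ on }W\bigg\},
\quad\text{and}\quad\Phi(\beta)=\ww\big(K(\beta)\cap Q\big).
\end{equation*}
The set $\{(s,\beta)\mid s\in K(\beta)\}$ is convex. Hence $\Phi$ is
concave. It is also increasing, with values in $[0,m]$.

Set $\Delta'=10008\Delta$ and $\tau=32\Delta'$, and let $u$ be a
supergradient of $\Phi$ at $\tau\mathbf{1}=(\tau,\ldots,\tau)$. Then
$u\geq 0$ and
$\tau\sum_{i=0}^mu_i\leq\Phi(\tau\mathbf{1})-\Phi(0)\leq m$. Thus
$u_0\leq m/\tau$, and
\begin{equation}
\label{e:I}
I=\big\{i\in\{1,\ldots,m\}\mid u_i\leq 8/\tau\big\}
\quad\text{satisfies}\quad\card I\geq 7m/8.
\end{equation}
The set $I$ does not depend on $\sigma$.

For each value of $\sigma$, consider the linear program which
maximizes $\sum_{w\in W}\lambda_w\sum_{i\in I}\sigma_i\varphi_i(w)$
over $\lambda\geq 0$, subject to $\sum_w\lambda_wq_0(w)\leq 1$ and to
$\sum_w\lambda_wq_i(w)\leq 1/m$ for $i\in I$. Since $q_0\geq 1$, a
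solution exists and has mass at most $1$. Place the missing mass at
the origin, where $\varphi_i$ and $q_i$ vanish for $i\geq 1$. This
defines the conditional law of a random vector satisfying
\eqref{e:spread}. By Proposition~\ref{p:spread}, the expected optimal
value is at most $\Delta$.

By linear programming duality, the optimal value is the minimum of
$[\beta]$ over the vectors $\beta\geq 0$ supported on $\{0\}\cup I$
such that $\sum_{i\in I}\sigma_i\varphi_i\leq\sum_i\beta_iq_i$ on $W$.
Let $\beta(\sigma)$ be the sum of dual solutions for $\sigma$ and for
$-\sigma$, and let $\sigma_I$ equal $\sigma$ on $I$ and $0$ elsewhere.
Then $\sigma_I\in K(\beta(\sigma))$ and
$\EE[\beta(\sigma)]\leq 2\Delta$.

With probability at least $1/2$, we have $[\beta(\sigma)]\leq 4\Delta$.
In that case, the integers
$\lfloor\beta_i(\sigma)/(10^4\Delta)\rfloor$, $1\leq i\leq m$, add up
to at most $m/2500$. By Lemma~\ref{l:ent}, there are at most
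$e^{m/200}$ such integer vectors. Let $(n_i)$ be the most likely one
on this event, and define $\beta^*$ by $\beta_0^*=4\Delta$,
$\beta_i^*=10^4\Delta(n_i+1)$ for $i\in I$, and $\beta_i^*=0$
otherwise. Then $[\beta^*]\leq\Delta'$, and the set
$E=\{\sigma\mid\sigma_I\in K(\beta^*)\}$ has probability at least
$e^{-m/200}/2\geq e^{-m/128}$. By Lemma~\ref{l:bd}\ref{l:bdiii}, the
expected Hamming distance from $\sigma$ to $E$ is at most $m/16$.
Consequently, $\Phi(\beta^*)\geq\card I-m/8\geq 3m/4$.

The supergradient inequality and \eqref{e:I} now give
\begin{equation*}
\frac{3m}{4}\leq\Phi(\beta^*)\leq\Phi(\tau\mathbf{1})
+\scal{u}{\beta^*}\leq\Phi(\tau\mathbf{1})+\frac{8m}{\tau}[\beta^*]
\leq\Phi(\tau\mathbf{1})+\frac m4.
\end{equation*}
Hence Lemma~\ref{l:pc} applies to $K(\tau\mathbf{1})$. In view of
\eqref{e:q}, the point $s$ that it provides satisfies
$|\sum_is_i\varphi_i|\leq 40\tau q_0$ on $W$.
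\end{proof}

\section{Sparse proximal mixtures}
\label{sec:4}

In this section, $x_0\in\HH$, $0<r\leq R$,
$\eps\in\left]0,1\right]$, $\Lambda$ is given by \eqref{e:Lambda}, and
\begin{equation*}
\varrho(x)=\max\{r,\|x-x_0\|\}.
\end{equation*}

\subsection{Upper bounds}

We begin with a statement in which convexity plays no role. As in
\cite{Tal90,RR20}, the proof repeatedly discards a fixed proportion of
the terms.

\begin{theorem}
\label{t:sparse}
Let $(\Omega,\mathcal{F},\mu)$ be a $\sigma$-finite measure space. For
every $\omega\in\Omega$, let $L_\omega$ be a linear operator from
$\HH$ to a real Hilbert space $\GG_\omega$, and let
$P_\omega\colon\GG_\omega\to\GG_\omega$ be nonexpansive. Suppose that
the integrals in \eqref{e:AT} exist and that $A_\mu\preccurlyeq\Id$,
and let $\vartheta\colon\Omega\to\RR$ be integrable. Then there is a
selection $\nu$ of size at most $Cn\eps^{-2}\log(e\Lambda/\eps)$ such
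that:
\begin{enumerate}
\item
\label{t:si}
$A_\nu x_0=A_\mu x_0$, $T_\nu x_0=T_\mu x_0$, and
$\int\vartheta\,d\nu=\int\vartheta\,d\mu$.
\item
\label{t:sii}
$\|A_\nu-A_\mu\|\leq\eps$.
\item
\label{t:siii}
$\|T_\nu x-T_\mu x\|\leq\eps\varrho(x)$ for every $x\in B(x_0;R)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: a first selection.}
Let $X$ be a finite $(\eps r/4)$-net of $B(x_0;R)$ containing $x_0$.
Lemma~\ref{l:richter} provides a selection $\nu_0$ which reproduces
$A_\mu$, $\int\vartheta\,d\mu$, and the values of $T_\mu$ on $X$. By
\eqref{e:ne}, $\|T_{\nu_0}x-T_\mu x\|\leq\eps r/2$ on $B(x_0;R)$.

\emph{Step 2: reduction.}
Let $\nu=\sum_{i=1}^p\alpha_i\delta_{\omega_i}$ satisfy
$A_\nu\preccurlyeq 2\Id$ and $p\geq 800n/c_0$. Write $L_i$ and $P_i$
for $L_{\omega_i}$ and $P_{\omega_i}$, and set
\begin{equation*}
A_i=\alpha_iL_i^*L_i\quad\text{and}\quad
U_i\colon x\mapsto\frac{\alpha_i}{r}L_i^*
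\big(P_i(L_i(x_0+rx))-P_i(L_ix_0)\big).
\end{equation*}
Since $\sum_i\tr A_i\leq 2n$, we may number the terms so that
$\tr A_i\leq 4n/p$ for $i\leq m=\lceil p/2\rceil$. For these indices,
define on $\KK=\HH\oplus\HH\oplus\HH$
\begin{equation*}
B_i=\tfrac12(A_i\oplus A_i\oplus A_i)\quad\text{and}\quad
\varphi_i(x,y,y')=\tfrac14\big(\scal{U_ix}{y}+\scal{A_ix}{y'}\big).
\end{equation*}
We have $U_i0=0$ and
$|\scal{U_ix-U_i\tilde x}{y}|\leq
\alpha_i\|L_i(x-\tilde x)\|\,\|L_iy\|$, and the same holds for $A_i$.
This implies \eqref{e:lip}. Assumption~\ref{a:2} is therefore
satisfied with $\delta=6n/p$, $\rho=2R/r$, and some $N$ such that
$\log N\leq C\log(\Lambda p/n)$.

Let $V\subset\RR^m$ be defined by the $2n+1$ scalar equations
\begin{equation*}
\sum_{i=1}^ms_iA_ix_0=0,\qquad
\sum_{i=1}^ms_i\alpha_iL_i^*P_i(L_ix_0)=0,\qquad
\sum_{i=1}^ms_i\alpha_i\vartheta(\omega_i)=0.
\end{equation*}
Take $s$ from Theorem~\ref{t:color} and set
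$\nu'=\nu+\sum_{i=1}^ms_i\alpha_i\delta_{\omega_i}$. This is a
selection of size at most $(1-c_0/2)p$, and the three quantities in
\ref{t:si} are the same for $\nu'$ as for $\nu$. Now use
\eqref{e:color} at the points $(x,y,0)$ and $(x,0,y)$, where
$\|x\|\leq R/r$ and $\|y\|=\max\{1,\|x\|\}$. We obtain
\begin{equation}
\label{e:step}
\|A_{\nu'}-A_\nu\|\leq\zeta(p)\quad\text{and}\quad
\big(\forall x\in B(x_0;R)\big)\;\;
\|T_{\nu'}x-T_\nu x\|\leq\zeta(p)\varrho(x),
\end{equation}
where $\zeta(p)=C\sqrt{(n/p)\log(\Lambda p/n)}$.

\emph{Step 3: iteration.}
Set $M=C_1n\eps^{-2}\log(e\Lambda/\eps)$, where $C_1\geq 800/c_0$.
Starting from $\nu_0$, apply Step 2 as long as the size exceeds $M$.
At any stage, the sizes to which Step 2 has been applied, listed from
last to first, are at least $M,\lambda M,\lambda^2M,\ldots$, where
$\lambda=(1-c_0/2)^{-1}$. The function $\zeta$ decreases on
$\left[M,+\infty\right[$, so the accumulated error in \eqref{e:step}
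is at most
\begin{equation*}
\sum_{j\geq 0}\zeta(\lambda^jM)\leq
\zeta(M)\sum_{j\geq 0}\sqrt{(1+j)\lambda^{-j}}\leq C\zeta(M).
\end{equation*}
This is at most $\eps/2$ if the universal constant $C_1$ is large
enough. In particular, the hypothesis $A_\nu\preccurlyeq 2\Id$ holds
at every stage. The process stops at a selection of size at most $M$
which, in view of Step 1, satisfies \ref{t:si}--\ref{t:siii}.
\end{proof}

We can now prove the main result on mixtures and comixtures.

\begin{theorem}
\label{t:main}
Under Assumption~\ref{a:1}, there is an admissible selection $\nu$ of
size at most $Cn\eps^{-2}\log(e\Lambda/\eps)$ with the following
properties.
\begin{enumerate}
\item
\label{t:mi}
For every $x\in B(x_0;R)$,
$\|\prox_{\gamma\MM_\nu}x-\prox_{\gamma\MM_\mu}x\|\leq
\eps\big(\varrho(x)+\|\prox_{\gamma\MM_\mu}x_0\|\big)$.
\item
\label{t:mii}
For every $x\in B(x_0;R)$,
$\|\prox_{\gamma\CC_\nu}x-\prox_{\gamma\CC_\mu}x\|\leq
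\eps\big(\varrho(x)+\|x_0-\prox_{\gamma\CC_\mu}x_0\|\big)$.
\item
\label{t:miii}
$x_0$ minimizes $\CC_\nu$ if and only if it minimizes $\CC_\mu$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{t:sparse} with $P_\omega=\prox_{\gamma g_\omega}$,
$\vartheta=0$, and accuracy $\eta=\eps/3$. Call the resulting
selection $\nu'$. Then $\nu=\nu'/(1+\eta)$ is admissible, and
Lemma~\ref{l:prox} applies to it.

\ref{t:mi}--\ref{t:mii}: Let $S$ stand for either $T$ or $A-T$. For
$x\in B(x_0;R)$, Theorem~\ref{t:sparse} gives
$\|S_{\nu'}x-S_\mu x\|\leq 2\eta\varrho(x)$. Since $S_\mu$ is
nonexpansive,
\begin{equation*}
\|S_\nu x-S_\mu x\|\leq\|S_{\nu'}x-S_\mu x\|+\eta\|S_\mu x\|
\leq 3\eta\varrho(x)+\eta\|S_\mu x_0\|.
\end{equation*}
Both claims follow from Lemma~\ref{l:prox}.

\ref{t:miii}: By Theorem~\ref{t:sparse}\ref{t:si},
$x_0-\prox_{\gamma\CC_\nu}x_0=(x_0-\prox_{\gamma\CC_\mu}x_0)/(1+\eta)$.
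The minimizers of a function in $\Gamma_0(\HH)$ are the fixed points
of its proximity operator.
\end{proof}

\begin{example}
\label{ex:frame}
Let $(u_\omega)_{\omega\in\Omega}$ be a measurable Parseval frame of
$\HH$, and let $\phi\in\Gamma_0(\RR)$ be minimal at $0$. The frame
shrinkage operator
$x\mapsto\int(\prox_{\gamma\phi}\scal{x}{u_\omega})u_\omega\,d\mu$ has
the form \eqref{e:prox}. Whatever the redundancy of the frame,
Theorem~\ref{t:main} shows that $Cn\eps^{-2}\log(e\Lambda/\eps)$
weighted frame vectors define a proximity operator which is within
$\eps\|x\|$ of it for all $r\leq\|x\|\leq R$. The dynamic range $R/r$
enters only through an iterated logarithm.
\end{example}

\subsection{Lower bound}

A vector of norm $R$ can have coordinates of any size between
$R/\sqrt n$ and $R$. A proximity operator on the line can behave
independently at each of the roughly $\log n$ dyadic scales in this
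range. This is what forces the iterated logarithm.

\begin{theorem}
\label{t:lower}
Suppose that $x_0=0$, $\gamma>0$, and
$\Lambda^{-1/16}\leq\eps\leq 2^{-8}$. Then there are data satisfying
Assumption~\ref{a:1}, with $\Omega$ finite, $\GG_\omega=\RR$,
$\prox_{\gamma g_\omega}0=0$, and $A_\mu=\Id$, for which the following
is true. If $\nu$ is a signed measure on $\Omega$ and
$S\colon\HH\to\HH$ is a linear operator such that
\begin{equation}
\label{e:low}
\big(\forall x\in B(0;R)\big)\quad
\|T_\nu x-T_\mu x+Sx\|\leq\eps\varrho(x),
\end{equation}
then the support of $\nu$ has at least
$2^{-19}n\eps^{-2}\log\Lambda$ points.
\end{theorem}
\begin{proof}
Identify $\HH$ with $\RR^n$. Let $h$ be the power of $2$ in
$\left]2^{-14}\eps^{-2},2^{-13}\eps^{-2}\right]$, and note that $h>4$.
Set $d=\lfloor\frac12\log_2\Lambda\rfloor$ and $J=2^dh^4$. We have
$\Lambda\geq 2^{128}$ and $J\leq 2^{-52}\Lambda$. Hence
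\begin{equation}
\label{e:J}
9^{J+1}\leq e^{\Lambda-1}=nR/r.
\end{equation}

\emph{Step 1: sign patterns.}
Let $\mathbb{F}$ be the field with $h$ elements, and let
$\chi\colon\mathbb{F}\to\{-1,1\}$ take each value $h/2$ times. Set
$Y=\{1,\ldots,d\}\times\mathbb{F}$. Let $\tau_1,\ldots,\tau_J$ be the
list of the functions $(l,a)\mapsto\eta_l\chi(f(a))$ on $Y$, where
$\eta\in\{-1,1\}^d$ and $f$ is a polynomial over $\mathbb{F}$ of
degree at most $3$. If $f$ is uniformly random, the signs
$(\chi(f(a)))_{a\in\mathbb{F}}$ are unbiased and $4$-wise independent.
Every linear combination $X$ of them thus satisfies
$\EE X^4\leq 3(\EE X^2)^2$, and H\"older's inequality gives
$\EE|X|\geq\sqrt{\EE X^2/3}$. Maximizing over $\eta$ and averaging
over $f$, we get
\begin{equation}
\label{e:khin}
\big(\forall\beta\in\RR^Y\big)\quad
\max_{1\leq k\leq J}\bigg|\sum_{y\in Y}\beta_y\tau_k(y)\bigg|\geq
\frac{1}{\sqrt3}\sum_{l=1}^d
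\bigg(\sum_{a\in\mathbb{F}}\beta_{(l,a)}^2\bigg)^{1/2}.
\end{equation}

\emph{Step 2: the data.}
For $1\leq k\leq J$, set $t_k=3^{-k}R$ and
$b_k(u)=\max\{0,t_k/4-|u-t_k|/2\}$. The supports $[t_k/2,3t_k/2]$ of
these functions have disjoint interiors. Hence, for $y\in Y$,
\begin{equation*}
P_y\colon\RR\to\RR\colon u\mapsto
\frac u2+\sum_{k=1}^J\tau_k(y)b_k(u)
\end{equation*}
is increasing and nonexpansive, and $P_y(0)=0$. It is therefore equal
to $\prox_{\gamma g_y}$ for some $g_y\in\Gamma_0(\RR)$
\cite[Proposition~24.31]{BC17}. Let $\Omega=\{1,\ldots,n\}\times Y$,
let $\mu$ give mass $1/(dh)$ to each point, and set $L_{(j,y)}x=x_j$
and $g_{(j,y)}=g_y$. Then $A_\mu=\Id$.

\emph{Step 3: half of the coordinates are accurate at every scale.}
Let $\nu$ and $S$ satisfy \eqref{e:low}. Set
\begin{equation*}
v_{j,k}=\sum_{y\in Y}\Big(\nu(\{(j,y)\})-\frac{1}{dh}\Big)\tau_k(y)
\quad\text{and}\quad
I_k=\big\{j\mid|v_{j,k}|\geq 16\eps\big\}.
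\end{equation*}
Suppose that $I_k$ contains a set $I$ with
$\max\{1,\lfloor r^2/t_k^2\rfloor\}$ elements, and let $x=t_k1_I$.
Then $r/\sqrt2\leq\|x\|\leq R$. Add the vectors inside the norm in
\eqref{e:low} for $x$ and for $-x$. The linear terms cancel, and the
coordinate of index $j\in I$ of the sum is $v_{j,k}t_k/4$. Thus
$4\eps\|x\|\leq 2\eps\varrho(x)\leq 2\sqrt2\,\eps\|x\|$, which is
absurd. Hence $\card I_k\leq r^2/t_k^2$ and, by \eqref{e:J},
\begin{equation*}
\sum_{k=1}^J\card I_k\leq\frac{9^{J+1}r^2}{8R^2}\leq\frac n2.
\end{equation*}
So at least $n/2$ indices $j$ satisfy $\max_k|v_{j,k}|<16\eps$.

\emph{Step 4: counting.}
Fix such an index $j$, and suppose that $\nu$ charges at most $dh/4$
points of $\{j\}\times Y$. Then, for at least $d/2$ values of $l$, it
vanishes at $h/2$ or more of the points $(j,(l,a))$. By
\eqref{e:khin},
\begin{equation*}
\max_k|v_{j,k}|\geq\frac{1}{\sqrt3}\cdot\frac d2\cdot
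\frac{\sqrt{h/2}}{dh}=\frac{1}{2\sqrt{6h}}>16\eps,
\end{equation*}
a contradiction. The support of $\nu$ therefore has at least $ndh/8$
points. It remains to use $d\geq\frac14\log\Lambda$ and
$h\geq 2^{-14}\eps^{-2}$.
\end{proof}

\begin{corollary}
Let $p$ be the least integer such that, for all data satisfying
Assumption~\ref{a:1} and every $x_0\in\HH$, some admissible selection
of size at most $p$ has property \ref{t:mi} of Theorem~\ref{t:main}.
If $\Lambda^{-1/16}\leq\eps\leq 2^{-8}$, then
\begin{equation*}
2^{-19}\,\frac{n}{\eps^2}\log\log\frac{enR}{r}\leq p\leq
C\,\frac{n}{\eps^2}\log\log\frac{enR}{r}.
\end{equation*}
The same is true with \ref{t:mii} in place of \ref{t:mi}.
\end{corollary}
\begin{proof}
In this range, $\log(e\Lambda/\eps)\leq 2\log\Lambda$, so the upper
bound follows from Theorem~\ref{t:main}. For the lower bound, use
Lemma~\ref{l:prox} and Theorem~\ref{t:lower}, with $S=0$ for mixtures
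and $S=A_\mu-A_\nu$ for comixtures.
\end{proof}

\begin{remark}
\label{r:inv}
The results have a form which does not depend on the normalization.
Suppose that $A=A_\mu$ is invertible. Apply Theorem~\ref{t:sparse} to
the operators $L_\omega A^{-1/2}$, the center $A^{1/2}x_0$, and
$\vartheta(\omega)=\|L_\omega\|^2$. The resulting selection satisfies
$(1-\eps)A\preccurlyeq A_\nu\preccurlyeq(1+\eps)A$ and
\begin{equation*}
\big\|A^{-1/2}(T_\nu x-T_\mu x)\big\|\leq
\eps\max\big\{r,\|A^{1/2}(x-x_0)\|\big\}
\quad\text{whenever}\quad\|A^{1/2}(x-x_0)\|\leq R.
\end{equation*}
It also preserves $\int\|L_\omega\|^2d\mu$, and so inherits the
normalization of \cite{CC24} without any rescaling. Replacing $\mu$ by
$\mu/n$ in Theorem~\ref{t:lower} shows that the size is optimal for
this form as well, under that normalization and in the same range of
$\eps$.
\end{remark}

\begin{remark}
We have not optimized the constants, and the lower bound is of an
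asymptotic nature. For $\eps$ much smaller than any negative power of
$\Lambda$, we do not know whether the factor $\log(1/\eps)$ in
Theorem~\ref{t:main} is needed. The construction in
Theorem~\ref{t:lower} relies on a lack of homogeneity. It leaves open
whether a size linear in $n$ suffices when the $g_\omega$ are
indicator functions of closed convex cones.
\end{remark}

\end{document}
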